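# METALEVEL PRIORITIES AND FEEDBACK: A SQUARE ROOT LAW

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Conflicts between partially ordered rules can be resolved by threshold neurons with feedback that read, but do not alter, the neurons representing the rules. We show that resolving a conflict among $q$ rules in $T\ge 2$ steps takes $q/\sqrt T+\sqrt q$ such neurons in the worst case, up to a factor $O(\log q)$. If each rule has a bounded number of superiors, the factor is constant.

## 1. INTRODUCTION

In [5], d'Avila Garcez, Broda and Gabbay represent priorities between rules by weights from the hidden layer of a network, where each neuron stands for a rule, to its output layer. Their method handles linear orders and some special partial orders. For other partial orders, the usual remedy is to rewrite the program, using negation as failure [2] or fresh atoms for every rule [1].

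These networks have a further resource, since their outputs are fed back to their inputs. We leave the rule neurons as they are, and ask how many neurons must be added if they are given $T$ steps of feedback to resolve a conflict. About one neuron per rule suffices for $T=2$. Each neuron is used $T$ times, so one might expect about $q/T$ neurons to suffice for $q$ rules.

The saving turns out to be $\sqrt T$. For $T\ge2$, every partial order can be resolved by $O(q\log q/\sqrt T+\sqrt{q\log q})$ threshold neurons. An order made of $q/2$ independent conflicts, which extends the platypus example of [5], requires $\Theta(q/\sqrt T+\sqrt q)$. We also determine how the saving depends on the activation level $A_{min}$ of [5], when $1-A_{min}\le 1/(32q)$. For $T\ge\log^2q$, the lower bound $\Omega(q/\sqrt T)$ holds for noisy neurons too.

The lower bounds rest on a general fact, which we have not seen elsewhere. As its constant input varies, a recurrent network of $m$ threshold neurons with a fixed initial state has only $2^{O(m\sqrt T)}$ trajectories of length $T$.

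The standard way to bound a recurrent network is to unroll it into a circuit with $mT$ gates, and then to apply communication arguments [3, 9, 12]. Here this cannot give more than $mT=\Omega(q)$, because circuits with $O(q)$ gates exist. The closest earlier trade-off is due to Lynch, Musco and Parter [8]. They retrieve one of $n$ input bits with $O(n/T)$ neurons, for $T\le\sqrt n$, and prove a lower bound of $\Omega(n/(T\log^2n))$. Our bound on the time, $T=\Omega(q^2/m^2)$, is the square of what unrolling can give, and it is attained.

Section 2 reviews the networks of [5] and fixes notation. Section 3 gives the construction, followed by the lower bounds. Section 4 lists what remains open.

## 2. THE *C-IL²P* SYSTEM

The *C-IL²P* system [6] translates a propositional logic program into a network with one hidden layer. Input and output neurons stand for literals. Each rule has a hidden neuron, which is active when the rule *fires*, that is, when its body is true. A neuron counts as active if its activation lies in $[A_{min},1]$, and as inactive if it lies in $[-1,-A_{min}]$. After each pass, the outputs are copied to the corresponding inputs.

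A superiority relation $\succ$ is a strict partial order on the rules. Following [5, Definition 3.1], a rule is disregarded when a superior rule with the complementary head fires. Like the algorithms of [5], we treat one pair of heads $x,\neg x$ at a time.

**Notation:** Let there be $q$ rules with head $x$ or $\neg x$, at least one of which has head $x$. Let $z_r\in\{0,1\}$ indicate whether rule $r$ fires. For a rule $r$ with head $x$, let $S(r)$ be the set of rules $s\succ r$ with head $\neg x$, and put

$$c_r=1-z_r+\sum_{s\in S(r)}z_s .$$

Then $x$ is concluded exactly when some $c_r$ is zero. We write $f(z)=1$ in this case, and $f(z)=0$ otherwise. We use two measures of $\succ$.

- $H=\sum_r\ell_r$, where $\ell_r=\lceil\log(|S(r)|+2)\rceil$ is the number of bits needed to write $c_r$. Note that $H\le q\lceil\log(q+1)\rceil$.
- $\nu$, the number of *independent conflicts*, is the largest $n$ for which there are rules $r_1,\dots,r_n$ for $x$ and $s_1,\dots,s_n$ for $\neg x$ such that $s_i\succ r_j$ if and only if $i=j$.

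Logarithms are to base 2. The bracket $[\cdot]$ is 1 if the enclosed condition holds, and 0 otherwise.

## 3. RESOLVING PRIORITIES WITH FEEDBACK

The smallest order that defeats a single output neuron already appears in [5].

**Example 3.1.** *Consider* $r_1: monotreme\to mammal$, $r_2: hasFur\to mammal$, $r_3: laysEggs\to\neg mammal$ *and* $r_4: hasBill\to\neg mammal$, *with* $r_1\succ r_3$ *and* $r_2\succ r_4$. *Take* $x=\neg mammal$, *so that* $\nu=2$. *The firing sets* $\{r_2,r_3\}$ *and* $\{r_1,r_4\}$ *yield* $x$, *whereas* $\{r_1,r_3\}$ *and* $\{r_2,r_4\}$ *do not. The two pairs of sets have the same total weight, so no choice of weights and threshold computes* $f$.

**Definition 3.1.** *A* resolver *of size $m$ consists of $m$ neurons, one of which is the output neuron $x$. While $z\in\{0,1\}^q$ is held fixed, its state $v(t)\in\{0,1\}^m$ evolves by*

$$v_a(t)=\Big[\sum_rW_{ar}z_r+\sum_{a'}W'_{aa'}v_{a'}(t-1)\ge\theta_a\Big],\tag{1}$$

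*with arbitrary real weights and thresholds. It* settles in $T$ steps *if $v_x(t)=f(z)$ for every $z$, every initial state and every $t\ge T$. It has* tolerance $\delta\in[0,1/2)$ *if no outcome of (1) changes when each value $z_r$, $v_{a'}(t-1)$ is moved by at most $\delta$ towards $1/2$.*

*We write $m(T,\delta)$ for the least size of a resolver with both properties, and put*

$$L=\min\{\sqrt T,\ \log(1/\delta)\},$$

*with $L=\sqrt T$ when $\delta=0$.*

All vectors $z$ do occur if each rule has its own atom as its body. In that case, direct access to the input layer would add nothing.

A resolver fits into the architecture of Section 2. Place its neurons in the output layer, and return each of their values through one input neuron and one hidden neuron. This adds at most $3m$ neurons, and one step is one pass. After rescaling $\{0,1\}$ to $\{-1,1\}$, tolerance $\delta$ corresponds to $A_{min}=1-2\delta$.

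Conversely, suppose that semi-linear hidden and output neurons are added without affecting the rule neurons. Suppose also that, as in [5, 6], the status (active or inactive) of each neuron is determined by the statuses of its inputs. Then these neurons obey (1) with tolerance $(1-A_{min})/2$, a pass counting as two steps. Our lower bounds use only one initial state and the output at time $T$, so they apply to such networks.

### 3.1. Building a Resolver

We pack several of the numbers $c_r$ into the binary digits of one input potential, and recover the digits by successive comparisons. Reading a packed potential in this way is the idea behind the memory unit of [8]. Reading $b$ digits occupies a register of $b$ neurons, so about $b$ potentials have to take turns at each register. A saving by a factor $b$ thus costs about $b^2$ steps.

Below, an assignment $a\leftarrow[\cdots]$ gives the next value of neuron $a$ in terms of the current values.

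- **Feedback Algorithm (Any Partial Ordering)**

Let $b\ge1$ be a power of two, and let $P=2b+1$.

1. For each rule $r$ for $x$ with $\ell_r>b$, add a neuron $Z_r\leftarrow[c_r\le0]$.

2. Give each remaining rule $r$ for $x$ a *field*, whose length is $\ell_r$ rounded up to a power of two.

   (a) Lay the fields end to end in order of nonincreasing length, and cut the result into *words* of $b$ bits, padding the last with zeros. Each field starts at a multiple of its length. It is therefore one of the $2b-1$ dyadic intervals of a single word.

   (b) The *value* of a word is the integer in $[0,2^b)$ obtained by writing $c_r$ in each of its fields. This is an affine function of $z$ with integer coefficients.

   (c) Group the words into *banks* of $P+1$ words, the last bank possibly having fewer. Within each bank, index the words by distinct residues $w$ modulo $P+1$, and write $V_w$ for their values.

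3. Add a clock $k_0,\dots,k_{P-1}$, with
$$k_0\leftarrow[k_0+\dots+k_{P-2}\le0],\qquad k_{i+1}\leftarrow[k_i\ge1].$$
Add a second clock $k'_0,\dots,k'_P$ of the same kind, with $P+1$ neurons. For each residue $w$, add a selector
$$u_w\leftarrow[2u_w+k_0+k'_w-2k_{2b}\ge2].$$

4. For each bank, add:

   (a) for each word $w$, a comparator
$$C_w\leftarrow\Big[V_w-\sum_{i=1}^b2^{b-i}(R_i+k_{2i-1})+2^bu_w\ge2^b\Big];$$

   (b) a register $R_1,\dots,R_b$, with
$$R_i\leftarrow\Big[2R_i+k_{2i}+\sum_wC_w-2k_0\ge2\Big];$$

   (c) for each interval $J\subseteq\{1,\dots,b\}$ that is a field of some word of the bank, a detector
$$D_J\leftarrow\Big[k_0+\sum_{w:\ J\text{ is a field of }w}k'_{w-1}-\sum_{i\in J}R_i\ge2\Big].$$

5. Writing $\Sigma$ for the sum of all detectors, add
$$E\leftarrow[k_0+k'_0\ge2],\qquad F\leftarrow[2\Sigma+F-E\ge1],\qquad G\leftarrow[2F+G-E\ge1],$$
and set $x\leftarrow[G+\sum_rZ_r\ge1]$.

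**Theorem 3.1.** *For every superiority relation, every $T\ge2$ and every $0\le\delta\le1/(64q)$,*

$$m(T,\delta)=O\big(H/L+\sqrt H\big).$$

*Proof.* We first show that the network built by the algorithm settles in $39b^2$ steps.

*Clocks.* If $k_0$ is off at times $1,\dots,P-1$, then $k_0,\dots,k_{P-2}$ are all off at time $P-1$, so $k_0$ is on at time $P$. Whenever $k_0$ is on at a positive time, the rest of its clock is off, and from then on a single active neuron circulates with period $P$. The same argument applies to the second clock. Both are therefore regular from time $P+1$.

Call the index of the active $k_i$ the *phase*. A *round* consists of phases $0,\dots,2b$. Its *index* is the $w$ for which $k'_w$ is on at its phase 0. The index decreases by one, modulo $P+1$, from each round to the next.

*Selectors.* Let $t_0\le2P+1$ be the first time after $P+1$ at which the phase is 0. Since $k_{2b}$ was on at the previous step, all selectors are off at $t_0$. In this and every later round, all selectors are off at phase 0, and only the selector of the round's index is on at phases $1,\dots,2b$. A comparator whose selector is off is itself off at the next step, because $V_w<2^b$. Hence, after $t_0$, at most one comparator per bank is on at any time.

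*Registers.* Consider a round of index $w$ starting at time $t_0+P$ or later, and a bank that contains a word $w$. Neuron $k_0$ clears the register, which is therefore zero at phase 1. In the remaining updates of the round, $R_i$ keeps its value, except that it is turned on if $k_{2i}$ and a comparator are both on.

Suppose that at phase $2i-1$ the register holds the first $i-1$ binary digits of $V_w$, followed by zeros. Then $C_w$ equals the $i$-th digit at phase $2i$, and $R_i$ equals that digit one step later. By induction, the register holds $V_w$ at phase 0 of the next round, when $k'_{w-1}$ is on.

*Detectors.* Put $t_1=t_0+2P$ and $\Pi=P(P+1)$. After time $t_1$, detector $D_J$ is on exactly when the phase is 1 and $J$ is a field containing zero in the word just read. Every word is read once in each $\Pi$ steps, and $E$ is on once in each $\Pi$ steps. Let $e\le t_1+\Pi$ be the first time after $t_1$ at which $E$ is on. There are two cases.

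*Case 1: No field contains zero.* No detector is on after $t_1$. Thus $F$ is off from time $e+1$, and $G$ is off from time $e+\Pi+1$.

*Case 2: Some field contains zero.* For each $j\ge0$, a detector is on at some time in $[e+j\Pi,\ e+(j+1)\Pi-1]$. It turns $F$ on, and $F$ is still on at time $e+(j+1)\Pi$. Thus $G$ is on from time $e+\Pi+1$.

The neurons $Z_r$ are correct from time 1. In both cases, therefore, $x$ equals $f(z)$ from time

$$e+\Pi+2\le 2P^2+6P+3=8b^2+20b+11\le39b^2 .$$

*Size.* There are at most $H/b$ neurons $Z_r$, at most $2H/b+1$ words, and $O(H/b^2+1)$ banks. Each bank has $O(b)$ neurons, as do the clocks and selectors together. The size is $O(H/b+b)$.

*Choice of $b$.* For $T\ge40$, let $b$ be the largest power of two not exceeding

$$\min\{\sqrt{T/40},\ \log(1/\delta)-5,\ \sqrt H\}.$$

Since $\log(1/\delta)\ge6$, we have $b\ge1$ and $b=\Theta(\min\{L,\sqrt H\})$. The network then settles in $T$ steps and has the stated size. For $2\le T<40$, use a neuron $Z_r$ for every rule for $x$, and let $x$ be their disjunction. This settles in two steps and has size at most $H+1=O(H/L)$.

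*Tolerance.* All weights and thresholds are integers. The absolute weights entering any neuron sum to at most $\max\{2^{b+3},2q+2\}$, so perturbations of size $\delta$ move its potential by at most $1/4$. Relaxing every defining inequality by $1/2$ preserves the dynamics and gives tolerance $\delta$. ∎

The perturbed potentials stay at least $1/4$ away from the thresholds. Hence, for $\delta>0$, multiplying all weights and thresholds by a large constant implements the resolver with the semi-linear neurons of [6] and $A_{min}=1-2\delta$.

**Example 3.2.** *For Example 3.1 with $b=4$, there is one word, with value $V=4(1-z_3+z_1)+(1-z_4+z_2)$. If exactly $r_1,r_3,r_4$ fire, then $V=4$. The comparator tests $V$ against $8,4,6,5$, and the register receives $0100$. The second field is zero, so $\neg mammal$ is concluded by $r_4$.*

The clocks keep running, and only the output settles. No reset is needed when $z$ changes. Consequently, if every head of an acyclic program is given its own resolver, the original literals settle level by level, in $T$ passes per level, to the fixpoint of the prioritized program.

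### 3.2. The Limits of Feedback

In the construction, almost all comparators are idle at any moment. We now show that such waste cannot be avoided. Write (1) in the form

$$v_a(t)=\big[p_a\ge\tau_{a,t}(v(t-1))\big],\qquad 1\le a\le m,\quad 1\le t\le T,\tag{2}$$

where $p_a=\sum_rW_{ar}z_r$. Each neuron compares one fixed number with a sequence of thresholds. As in the selection algorithm of Floyd and Rivest [7], a random sample of those thresholds brackets the number closely. Moreover, one sampled state of $m$ bits specifies a threshold for all $m$ neurons at once.

**Theorem 3.2.** *Fix $v(0)$ and arbitrary functions $\tau_{a,t}:\{0,1\}^m\to\mathbb R$. As $p$ ranges over $\mathbb R^m$, system (2) has at most $2^{7m\sqrt T}$ trajectories $(v(1),\dots,v(T))$. The vectors $p$ that produce a given trajectory form a product of $m$ intervals.*

*Proof.* A trajectory determines all the thresholds $\tau_{a,t}(v(t-1))$. A vector $p$ produces it exactly when each $p_a$ lies on the prescribed side of each of its thresholds. This proves the second statement.

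For the first, draw a sample of $s=\lfloor\sqrt{2T}\rfloor$ times, independently and uniformly from $\{1,\dots,T\}$. Fix a trajectory. For a neuron $a$, let $lo_a$ be its largest threshold at a sampled time when it is on. Let $hi_a$ be its smallest threshold at a sampled time when it is off. If there is no such time, use $-\infty$ or $+\infty$, respectively. Every $p$ that produces the trajectory satisfies $lo_a\le p_a<hi_a$. Call the pair $(a,t)$ *open* if

$$lo_a<\tau_{a,t}(v(t-1))<hi_a .$$

List the times at which $a$ is on in order of nonincreasing threshold. The $j$-th of these can be open only if none of the first $j$ was sampled. The expected number of open pairs among them is thus at most

$$\sum_{j=1}^T(1-j/T)^s\le T\int_0^1(1-y)^s\,dy=\frac T{s+1}.$$

The same bound holds for the times at which $a$ is off, listed in the opposite order. Say that the sample is *good* for the trajectory if there are at most $B=\lfloor4mT/(s+1)\rfloor$ open pairs in all. By Markov's inequality, this has probability at least $1/2$. By averaging over trajectories, some sample is good for at least half of them. Fix that sample.

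Encode each trajectory for which the sample is good by:

1. the states $v(t-1)$ and $v(t)$ for each sampled time $t$;
2. the bits $v_a(t)$ at the open pairs, ordered by $t$ and then by $a$, and padded to length $B$.

The first part determines every $lo_a$ and $hi_a$. The trajectory can then be rebuilt from $v(0)$. Given $v(t-1)$, compute the threshold of neuron $a$ at time $t$. If it is at most $lo_a$, the neuron is on. If it is at least $hi_a$, the neuron is off. Otherwise the pair is open, and $v_a(t)$ is the next unread bit of the second part.

The encoding is therefore injective, and there are at most $2^{1+2ms+B}$ trajectories. Finally,

$$1+2ms+B\le1+4m\sqrt{2T}\le7m\sqrt T.\qquad∎$$

Next we show that independent conflicts force many trajectories. Let $Y$ and $U$ range over the subsets of $\{1,\dots,n\}$, and let $\mu$ be the uniform probability measure on pairs $(Y,U)$. A *rectangle* is a set of pairs of the form $\mathcal A\times\mathcal B$. A *comparison* is a set of the form $\{(Y,U):g(Y)<g'(U)\}$, for real functions $g,g'$. Since the domain is finite, weak inequalities also define comparisons.

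The following lemma uses the area method of Chattopadhyay, Lovett and Vinyals [3].

**Lemma 3.1.** *Let $X$ be an intersection of at most $h$ comparisons. If $Y\cap U=\emptyset$ for every $(Y,U)\in X$, then $\mu(X)\le16^h\,2^{-4n/9}$.*

*Proof.* We claim that the intersection of a rectangle $Q=\mathcal A\times\mathcal B$ with one comparison can be partitioned into rectangles $Q_i$ such that

$$\sum_i\mu(Q_i)^{5/9}\le16\,\mu(Q)^{5/9}.\tag{3}$$

Assume that $Q$ is nonempty. Sort $\mathcal A$ by increasing $g$, and let $2^d\le|\mathcal A|<2^{d+1}$. Each $U\in\mathcal B$ is paired with an initial segment of $\mathcal A$. The binary expansion of the segment's length splits it into dyadic intervals, with at most one of each length $2^{d-j}$, for $0\le j\le d$. For each interval $I$ that occurs, take the rectangle $I\times\{U: U\text{ uses }I\}$. These rectangles partition the intersection.

An interval of length $2^{d-j}$ that occurs starts at a multiple of $2^{d-j+1}$, so there are at most $2^j$ of them. Their rectangles involve disjoint subsets of $\mathcal B$, and hence have total measure at most $2^{-j}\mu(Q)$. By concavity, their contribution to (3) is at most

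$$2^j\big(4^{-j}\mu(Q)\big)^{5/9}=2^{-j/9}\mu(Q)^{5/9}.$$

Since $\sum_{j\ge0}2^{-j/9}<16$, the claim follows.

Applying (3) once for each comparison partitions $X$ into rectangles with $\sum_i\mu(Q_i)^{5/9}\le16^h$. Let $\mathcal A\times\mathcal B$ be one of them, and suppose that $\bigcup\mathcal A$ has $y$ elements. Every member of $\mathcal B$ avoids these elements, so $|\mathcal A||\mathcal B|\le2^y2^{n-y}$. Thus $\mu(Q_i)\le2^{-n}$ for every $i$, and

$$\mu(X)=\sum_i\mu(Q_i)\le2^{-4n/9}\sum_i\mu(Q_i)^{5/9}\le 16^h\,2^{-4n/9}.\qquad∎$$

**Theorem 3.3.** *For every superiority relation, every $T\ge1$ and every $\delta\in[0,1/2)$,*

$$m(T,\delta)=\Omega\big(\nu/L+\sqrt\nu\big).$$

*The bound holds even if the output need only be correct at time $T$, from one fixed initial state.*

*Proof.* Take $n=\nu$ independent conflicts $s_i\succ r_i$, and let no other rule fire. Put

$$Y=\{i:r_i\text{ fires}\},\qquad U=\{i:s_i\text{ does not fire}\}.$$

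Then $f(z)=0$ exactly when $Y\cap U=\emptyset$, an event of measure $(3/4)^n$.

Suppose that these inputs produce $K$ trajectories, and call the set of inputs producing a given trajectory a *cell*. Each $p_a$ is a function of $Y$ plus a function of $U$. By Theorem 3.2, each cell is therefore an intersection of at most $2m$ comparisons. The output at time $T$ is constant on a cell. Applying Lemma 3.1 to the cells with output 0 gives $(3/4)^n\le K\,16^{2m}\,2^{-4n/9}$, that is,

$$\log K+8m\ge\Big(\frac49-\log\frac43\Big)n\ge\frac n{35}.\tag{4}$$

We bound $K$ in three ways.

*Time.* Theorem 3.2 gives $\log K\le7m\sqrt T$. By (4), $m=\Omega(n/\sqrt T)$.

*Size.* In (1), the threshold functions do not depend on $t$, so each neuron has at most $2^m$ possible thresholds. The positions of the numbers $p_a$ among these determine the trajectory. Thus $K\le(2^m+1)^m$, and (4) gives $m=\Omega(\sqrt n)$.

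*Tolerance.* Let $\delta>0$ and $N_a=\sum_r|W_{ar}|$. Under the allowed perturbations of $z$, the contribution of the rule neurons to neuron $a$ fills a closed interval of length $\delta N_a$, centred at

$$(1-\delta)p_a(z)+\frac\delta2\sum_rW_{ar}.$$

If $|p_a(z)-p_a(z')|\le\delta N_a$ for every $a$, the intervals for $z$ and $z'$ meet. Tolerance then implies, by induction on $t$, that $z$ and $z'$ produce the same trajectory. Each $p_a$ takes its values in an interval of length $N_a$. Hence $K\le\lceil1/\delta\rceil^m$, and (4) gives $m=\Omega(n/\log(1/\delta))$. ∎

**Corollary 3.1.** *Let $q\ge2$, $T\ge2$ and $0\le\delta\le1/(64q)$.*

1. *The maximum of $m(T,\delta)$ over all superiority relations on $q$ rules is $\Omega(q/L+\sqrt q)$ and $O(q\log q/L+\sqrt{q\log q})$.*
2. *For fixed $d\ge1$, its maximum over the relations with $|S(r)|\le d$ for all $r$ is $\Theta(q/L+\sqrt q)$.*

*Proof.* For the lower bounds, apply Theorem 3.3 to $\lfloor q/2\rfloor$ independent conflicts. For the upper bounds, apply Theorem 3.1 with $H=O(q\log q)$ and $H=O(q)$, respectively. ∎

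**Example 3.3.** *Consider $q/2$ independent conflicts, for large $q$. To resolve them with $O(q^{3/4})$ neurons, $\Theta(\sqrt q)$ steps are necessary and sufficient. With $O(\sqrt q)$ neurons, $\Theta(q)$ steps are necessary and sufficient, and $1-A_{min}$ must be $2^{-\Omega(\sqrt q)}$. If $A_{min}$ is bounded away from 1, no amount of feedback reduces the number of neurons below $\Omega(q)$.*

The need for about $\sqrt q$ neurons is not confined to orders with many independent conflicts.

**Proposition 3.1.** *Take $n$ rules for $x$ and $n$ rules for $\neg x$, and choose the sets $S(r)$ independently and uniformly. With probability $1-2^{-\Omega(n^2)}$, no resolver of size at most $\sqrt n/2$ settles in any number of steps.*

*Proof.* By adding idle neurons, assume that $m=\lfloor\sqrt n/2\rfloor$, and let $x$ be the first neuron. The $2^{n^2}$ choices of the sets $S(r)$ are distinguished by the values of $f$ on the $n^2$ inputs in which exactly one rule of each kind fires. On these inputs, a resolver is determined by $m$ threshold functions on $N=n^22^m$ points of $\mathbb R^{2n+m}$. There are at most $2N^d$ threshold functions on $N$ points of $\mathbb R^d$ [4]. Hence at most

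$$(2N^{2n+m})^m=2^{(1/2+o(1))n^2}$$

choices have such a resolver. ∎

### 3.3. Noisy Neurons

Theorem 3.2 allows the thresholds to vary with time, so it also applies in the presence of noise. A *noisy resolver* obeys (1) with $\theta_a$ replaced by $\theta_a+\zeta_{a,t}$, where the $\zeta_{a,t}$ are random variables whose joint distribution does not depend on $z$. Independent logistic variables give neurons whose firing probability is a sigmoid of their potential, as in [8].

We use Razborov's lemma [11]. Let $n=4l-1$. Let $\mu_0$ and $\mu_1$ be uniform on the pairs of $l$-element subsets of $\{1,\dots,n\}$ whose intersections have size 0 and 1, respectively. The lemma states that there are constants $\alpha,\gamma>0$ such that, for all sufficiently large $n$ and every rectangle $Q$,

$$\mu_1(Q)\ge\alpha\mu_0(Q)-2^{-\gamma n}.\tag{5}$$

**Theorem 3.4.** *Suppose that a noisy resolver of size $m$, started from a fixed state, outputs $f(z)$ at time $T$ with probability at least $2/3$ for every $z$. If $\nu\ge2$, then*

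$$m=\Omega\Big(\frac{\nu}{\sqrt T+\log\nu}\Big).$$

*Proof.* We may assume that $\nu$ is large. Use $n\ge\nu-3$ independent conflicts, with $n\equiv3\pmod4$, and define $Y$ and $U$ as before.

Choose a constant $\varepsilon>0$ with $\alpha(1-2\varepsilon)-2\varepsilon\ge\alpha/2$. A majority vote among a constant number of independent copies reduces the error to $\varepsilon$, using $m'=O(m)$ neurons and $T+1$ steps. By averaging, we can fix the noise so that the set $X$ of inputs with output 0 satisfies

$$\mu_0(X)\ge1-2\varepsilon,\qquad\mu_1(X)\le2\varepsilon .$$

By Theorem 3.2, $X$ is a disjoint union of $K\le2^{7m'\sqrt{T+1}}$ cells, each an intersection of at most $2m'$ comparisons.

Call $\{(Y,U):\phi(Y)=\psi(U)\}$ an *equality set*, for arbitrary functions $\phi,\psi$. As is standard, a comparison $g(Y)<g'(U)$ is a disjoint union of $n+1$ equality sets. To see this, replace the at most $2^{n+1}$ values of $g$ and $g'$ by their ranks, written with $n+1$ bits, and split the comparison according to the first bit at which the ranks differ. For a given position, let $\phi(Y)$ be the preceding bits of $g(Y)$ if its bit there is 0. Let $\psi(U)$ be the preceding bits of $g'(U)$ if its bit there is 1. In the remaining cases, let $\phi$ and $\psi$ take two different new symbols as their values.

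An intersection of equality sets is an equality set. Thus $X$ is a disjoint union of at most $K(n+1)^{2m'}$ equality sets.

Let $X'$ be one of them. Assign to the values of its functions $\phi,\psi$ independent uniform colours from a set of $M=\lceil2^{\gamma n/2}\rceil$ colours. The pairs for which $\phi(Y)$ and $\psi(U)$ have the same colour form a disjoint union of $M$ rectangles. This union contains $X'$, and its expected $\mu_1$-measure is at most $\mu_1(X')+1/M$. Summing (5) over the rectangles and taking expectations gives

$$\mu_1(X')\ge\alpha\mu_0(X')-3\cdot2^{-\gamma n/2}.$$

Summing over the equality sets now gives

$$3K(n+1)^{2m'}2^{-\gamma n/2}\ge\alpha\mu_0(X)-\mu_1(X)\ge\alpha/2 .$$

Taking logarithms, we obtain $m(\sqrt T+\log n)=\Omega(n)$. ∎

## 4. CONCLUSION

Feedback allows a single hidden layer network to respect any superiority relation with far fewer added neurons than rules, while its rule neurons stay unchanged. For $q/2$ independent conflicts, dividing the number of added neurons by a large factor $b$ requires on the order of $b^2$ steps and $b$ bits of accuracy in the activations, and $b$ cannot exceed $O(\sqrt q)$. The quadratic cost in time comes from Theorem 3.2, which holds for every recurrent threshold network with constant input.

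For unrestricted partial orders, our bounds differ by a factor of at most $O(\log q)$, and we do not know which is closer to the truth. The lower bounds also leave out two kinds of network: those in which feedback switches the rule neurons on and off, and those which store information in the exact values of analog activations. The corresponding trade-offs remain to be determined.
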